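# The Exact Minimax Risk of Estimating Large Zipfian Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a factor $1+o(1)$, the minimax $L_1$ risk of estimating an $s$-Zipfian distribution with unknown ranks on $k=\lfloor n^\beta\rfloor$ symbols from $n$ samples. The result covers every $s>0$ and $\beta>0$, including the boundaries between regimes. The earlier bounds of Jacobs et al. (2025) differ by a factor 16 inside an exponential for small alphabets, and by a power of $n$ for large ones. We also show that their Sort and Snap estimator needs no truncation. It is within a factor 2 of minimax for every sample size and every list of probabilities, Zipfian or not, and the factor 2 is best possible. When $s$ is unknown, a version that fits $s$ before snapping attains the optimal rate.

## 1 INTRODUCTION

For counts of words, tokens or addresses, the shape of the frequency curve is often known before any data arrive. What has to be learned is where each symbol sits on that curve. The standard shape is Zipf's law, under which the symbol of rank $j$ in an alphabet of size $k$ has probability

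$$p_j=\frac{j^{-s}}{\sum_{t=1}^k t^{-s}}.$$

We ask how accurately such a distribution can be estimated in $L_1$ from $n$ independent samples, when $k=\lfloor n^\beta\rfloor$ and the ranks are unknown. The benchmark is the *Empirical Proportion Estimator* (EPE), which ignores the shape. How much can be gained over it, and does a simple procedure achieve the whole gain?

**Prior Work** Jacobs et al. (2025) posed this problem and introduced *Sort and Snap* (SS), which gives probability $p_j$ to the symbol with the $j$th largest count. Their bounds on the minimax risk $R^*$ are the best we know of. Put $B(s)=2+\max(1,s)$. For $\beta<1/B(s)$, their Theorem 4.2 shows that $R^*$ is exponentially small, with a normalized exponent between $1/16$ and $1$. For $s>2$ and $\beta\ge 1/B(s)$, their Theorem 4.3 gives

$$n^{-\frac{s+1}{s+2}}\lesssim R^*\lesssim n^{-\frac{s}{s+2}+\tau}$$

for any $\tau>0$, using a truncated form of SS. They ask whether the EPE is minimax optimal for $s<2$ and $\beta>1/B(s)$, whether snapping helps for other distributions, and what happens when $s$ must be estimated. Han et al. (2015) treat $L_1$ estimation without a shape constraint, and Falahatgar et al. (2017) treat power laws under KL loss.

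Several of our tools come from work on ranking and selection. For independent Poisson counts with Zipfian means and $s>1$, Dyer and Owen (2012) identify the scale $n^{1/(s+2)}$ at which sorting begins to fail. Their upper bound on the probability of a misordering already contains the constant $1/4$ that appears below. Optimality of sorting among ranking rules is classical (Eaton, 1967). Butucea et al. (2023) prove a factor 2 guarantee for selecting the observations with the largest likelihood ratios, when the observations are independent and of two types. Transitions from exponential to polynomial rates also occur in ranking from pairwise data (Gao, 2017; Chen et al., 2022).

Two further ideas are adapted here. Greenshtein and Ritov (2009, Section 4) compare permutation invariant and coordinatewise rules by moving each parameter to its neighbor. Biskup and Richthammer (2015) study Gibbs measures on permutations through the common cuts of two copies. Fan et al. (2026) prove related locality results for planted matchings on the line.

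**Our Contributions** First, we show that SS is within a factor 2 of minimax for every list of probabilities and every $n$ (Theorem 4.1).

Second, for $\beta<1/B(s)$ we give a closed form for $R^*$ up to a factor $1+o(1)$, and show that SS attains it (Theorem 4.2). This determines both the exponent and the factor in front of the exponential.

Third, we find the rate and the leading constant of $R^*$ for all remaining $(s,\beta)$ (Theorem 4.3). For $s>2$ the rate is $n^{-s/(s+2)}$. For $s<2$ the EPE has the optimal rate.

Fourth, we find the optimal rate when $s$ is unknown, and an estimator that attains it (Theorem 4.4).

## 2 NOTATION AND DEFINITIONS

A *profile* is a probability vector $p_1\ge\dots\ge p_k>0$. A permutation $\sigma$ of $[k]=\{1,\dots,k\}$ gives symbol $i$ the rank $\sigma(i)$ and the probability $p_\sigma(i)=p_{\sigma(i)}$. Let $\mathcal P(p)$ be the set of all $p_\sigma$. We observe $X\sim\mathrm{Multinomial}(n,p_\sigma)$ and define

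$$R^*=\inf_{\hat\mu}\max_\sigma \mathbb E\|\hat\mu-p_\sigma\|_1 .$$

The infimum is over all, possibly randomized, estimators with values in $\mathbb R^k$. As in Jacobs et al. (2025), an estimate need not sum to one. The gaps of the profile are

$$g_j=p_j-p_{j+1},\qquad h_j=(\sqrt{p_j}-\sqrt{p_{j+1}})^2 .$$

Except in Theorem 4.1 and Appendix A, the profile is Zipfian: $p_j=p_j^{(s)}=j^{-s}/H$, where $H=\sum_{t\le k}t^{-s}$ and $k=\lfloor n^\beta\rfloor$. Limits are taken as $n\to\infty$ with $s,\beta$ fixed. We write $x\sim y$ if $x/y\to1$, and $x\asymp y$ if $x/y$ stays between positive constants. Set

$$\lambda_j=np_j=\Big(\frac Nj\Big)^s,\qquad \delta_j=\frac{s\sqrt{\lambda_j}}{j}=\Big(\frac mj\Big)^{1+s/2},$$

where $N=(n/H)^{1/s}$ and $m=(s^2n/H)^{1/(s+2)}$. Thus $\lambda_j$ is an expected count, and $\delta_j$ is approximately the spacing of neighboring expected counts in units of their standard deviation. The mean value theorem gives

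$$g_j\le \frac{sp_j}{j}=\delta_j\sqrt{\frac{p_j}n},\qquad 4nh_j\le\delta_j^2, \tag{1}$$

and in both inequalities the ratio of the two sides tends to one as $j\to\infty$.

According as $s<1$, $s=1$ or $s>1$, we have $H\sim k^{1-s}/(1-s)$, $H\sim\log k$ or $H\to\zeta(s)$. In these three cases let $C^*=s^2(1-s)$, $1/\beta$ or $s^2/\zeta(s)$. This is the constant $C^*_{s,\beta}$ of Jacobs et al. (2025), and

$$\delta_k^2\sim C^*\,\frac{n^{1-\beta B(s)}}{(\log n)^{\mathbb I(s=1)}} . \tag{2}$$

Finally, $\Phi$ is the standard normal distribution function, $P_x(\lambda)=e^{-\lambda}\lambda^x/x!$, and $\triangle$ denotes symmetric difference.

## 3 SORT AND SNAP ESTIMATORS

Sort the symbols by decreasing count, breaking ties uniformly at random, and let $\hat\sigma(i)$ be the position of symbol $i$. The ***Sort and Snap*** estimator of Jacobs et al. (2025) is $p_{\hat\sigma}$. The EPE is $\bar p=X/n$. Their risks do not depend on $\sigma$ and are denoted $R^{\rm SS}$ and $R^{\rm EPE}$.

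For unknown $s$ we define ***Fitted Sort and Snap*** (FSS). Let $\hat F_j$ be the sum of the $j$ largest entries of $\bar p$. For $s'\in[0,\infty]$ let $F_j(s')=\sum_{a\le j}p_a^{(s')}$, where $p^{(\infty)}=(1,0,\dots,0)$. Let $\hat s$ be the smallest minimizer of

$$s'\mapsto\max_{j\le k}|\hat F_j-F_j(s')| ,$$

which exists by compactness. FSS outputs $p^{(\hat s)}_{\hat\sigma}$.

## 4 ERROR BOUNDS

This section states the results. Section 5 explains the ideas, and the appendices contain the complete proofs. The first result does not use Zipf's law.

**Theorem 4.1** (SS for Arbitrary Profiles). *For every $n$, $k$ and profile $p$, SS is minimax among estimators with values in $\mathcal P(p)$, and*

$$R^*\le R^{\rm SS}\le 2R^* .$$

The first assertion belongs to the classical theory of ranking rules (Eaton, 1967), and we include its short proof. Theorem 4.3(e) shows that the factor 2 cannot be lowered.

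**Small Alphabets** In the exponential regime SS loses nothing asymptotically.

**Theorem 4.2** (Exact Risk for Small $\beta$). *Let $s>0$, $0<\beta<1/B(s)$ and $h=(\sqrt{p_{k-1}}-\sqrt{p_k})^2$. Then*

$$R^*\sim R^{\rm SS}\sim 2\sqrt{\frac{p_k}{\pi n}}\;\frac{(1-h)^n}{1-\exp(-(s+2)nh/k)} . \tag{3}$$

*In particular,*

$$-\log R^*\sim\frac{C^*}{4}\,\frac{n^{1-\beta B(s)}}{(\log n)^{\mathbb I(s=1)}} .$$

The denominator in (3) tends to one for $\beta<1/(B(s)+1)$, where the last two symbols account for almost all of the risk. For $\beta>1/(B(s)+1)$ it tends to zero, and many pairs contribute. So the second threshold in the upper bound of Jacobs et al. (2025) reflects a change in the risk itself.

**Large Alphabets** One of the constants below comes from a Gaussian problem. Let $\tau$ be a uniform permutation of $[2L]$, and observe $Y_i=-\delta\tau(i)+Z_i$ with independent standard normal $Z_i$. Define

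$$G_L(\delta)=\min_{S(\cdot)}\mathbb E\,\big|S(Y)\,\triangle\,\{i:\tau(i)\le L\}\big|,\qquad G(\delta)=\lim_{L\to\infty}G_L(\delta).$$

Lemma C.5 shows that the limit exists and is positive and finite.

**Theorem 4.3** (Exact Risk for Large $\beta$). *Let $s>0$ and $\beta\ge1/B(s)$. Exactly one of the following cases applies, and all leading constants are positive and finite.*

*(a) If $s>2$, or if $\beta=1/B(s)$ and $s\ne1$, then*

$$R^*\sim\frac1{Hm^s}\int_0^\kappa s\,u^{-s-1}\,G(u^{-1-s/2})\,du .$$

*Here $\kappa=\lim k/m$ equals $(C^*)^{-1/(s+2)}$ if $\beta=1/B(s)$, and $\infty$ otherwise.*

*(b) If $s<2$ and $1/B(s)<\beta<1/\max(1,s)$, or if $(s,\beta)=(1,\frac13)$, then*

$$R^*\sim R^{\rm SS}\sim R^{\rm EPE}\sim\sqrt{\frac{2}{\pi nH}}\;\frac{k^{1-s/2}}{1-s/2}.$$

*(c) If $s=2$ and $\beta>\frac14$, then*

$$R^*\sim R^{\rm SS}\sim\sqrt{\frac{12}{\pi^3}}\,\Big(\min\{\beta,\tfrac12\}-\tfrac14\Big)\frac{\log n}{\sqrt n}.$$

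*(d) If $s<1$ and $\beta=1$, or if $1<s<2$ and $\beta\ge1/s$, then*

$$R^*\sim\frac Nn\sum_{x=0}^\infty\ \min_{t\ge0}\int_0^\kappa|y^{-s}-t|\,P_x(y^{-s})\,dy .$$

*Here $\kappa=\lim k/N$ equals $(1-s)^{-1/s}$ if $s<1$. For $s>1$ it equals $\zeta(s)^{1/s}$ if $\beta=1/s$, and $\infty$ if $\beta>1/s$.*

*(e) If $s=1$ and $\beta\ge1$, then $R^{\rm SS}\sim2R^*$. Moreover $R^*\sim\log\log n/\log n$ for $\beta=1$, and $R^*\to1-1/\beta$ for $\beta>1$.*

*(f) If $s<1$ and $\beta>1$, then $R^*\to2^s-1$ and $R^{\rm SS}\to2s/(2-s)$.*

For $s>1$, the factor before the integral in (a) is asymptotic to $\zeta(s)^{-2/(s+2)}(s^2n)^{-s/(s+2)}$. Hence for $s>2$ the earlier lower bound rises by a factor $n^{1/(s+2)}$, and untruncated SS attains the resulting rate with no loss $n^\tau$. When $\kappa=\infty$, the integral in (a) lies between $2^{-\alpha/2}$ and $1$ times

$$(2^\alpha-1)\,\zeta(\alpha)\,\mathbb E|Z_1|^\alpha,\qquad \alpha=\frac{2s}{s+2}. \tag{4}$$

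When $\kappa=\infty$, the series in (d) equals

$$\frac1s\Big[\Gamma\big(1-\tfrac1s\big)+2\sum_{x\ge1}\frac{M_x^{\,x-1/s}e^{-M_x}}{x!}\Big], \tag{5}$$

where $M_x$ is the median of the Gamma law with shape $x-1/s$ and scale 1.

For $s<2$, every rate in Theorem 4.3 equals the EPE rate found by Jacobs et al. (2025, Theorem 4.1). This confirms their conjecture that the EPE is rate optimal there.

**Unknown Decay Rate** Let $\mathcal N_n(s)$ be the union of the classes $\mathcal P(p^{(s')})$ over $|s'-s|\le n^{-1/2}$. We continue to write $R^*$ for the minimax risk when $s$ is known.

**Theorem 4.4** (FSS Upper and Lower Bounds). *For every $s>0$ and $\beta>0$,*

$$\inf_{\hat\mu}\sup_{q\in\mathcal N_n(s)}\mathbb E\|\hat\mu-q\|_1\ \asymp\ \sup_{q\in\mathcal N_n(s)}\mathbb E\big\|p^{(\hat s)}_{\hat\sigma}-q\big\|_1\ \asymp\ R^*+n^{-1/2}.$$

FSS uses no knowledge of $s$, while the lower bound applies even to estimators that know $s$ to within $n^{-1/2}$. The rate $R^*+n^{-1/2}$ is faster than the EPE rate exactly when $s<2$ and $\beta<1/B(s)$, or $s=2$ and $\beta\le1/4$.

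## 5 PROOF SKETCHES

### 5.1 Splitting The Loss By Rank

Give $\sigma$ the uniform prior. Let $T_j(\sigma)=\{i:\sigma(i)\le j\}$, and write $T_j=T_j(\sigma)$ and $\hat T_j=T_j(\hat\sigma)$. Define

$$r_j^*=\min_{S(\cdot)}\mathbb E|S(X)\triangle T_j|,\qquad D_j=|\hat T_j\triangle T_j|,\qquad \hat r_j=\mathbb ED_j .$$

Placing a symbol on the wrong side of rank $j$ costs $g_j$. The optimal decisions at different ranks are compatible, so we obtain the identities

$$R^*=\sum_{j<k}g_jr_j^*,\qquad R^{\rm SS}=\sum_{j<k}g_j\hat r_j . \tag{6}$$

A lower bound that exchanges a single adjacent pair captures only one term of the first sum. Theorem 4.1 follows by comparing $\hat T_j$ with a draw from the posterior.

### 5.2 Four Kinds Of Rank

It remains to evaluate the terms of (6).

If $\delta_j$ is very large, the only errors that matter exchange ranks $j$ and $j+1$. Exponential tilting gives their probability up to a factor $1+o(1)$. Summing a geometric series then yields (3).

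If $\delta_j\to0$, the other counts say almost nothing about the rank of a given symbol near $j$. Moving that symbol shifts each symbol it passes by only one place. The problem reduces to a decision based on one count, which is Gaussian if $\lambda_j\to\infty$ and Poisson if $\lambda_j$ stays bounded.

If $\delta_j$ tends to a positive constant, neither simplification holds. We reveal all ranks outside a window around $j$, which leads to $G_L$. We then show that revealing them helps little when the window is long. Two posterior draws are likely to share a top set on each side of $j$, and exchanging the draws between these two places preserves their joint law.

## 6 DISCUSSION AND OPEN PROBLEMS

For known $s$, Theorems 4.2 and 4.3 give the first order minimax risk at every point of the $(s,\beta)$ plane. If estimates must be probability vectors, the minimax risk lies between $R^*$ and $R^{\rm SS}$. All rates are therefore unchanged, as are the constants in Theorem 4.2 and in cases (b) and (c).

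Two questions remain. The function $G$ is given by a monotone limit, and we do not know whether it has a closed form. Also, Theorem 4.4 identifies only a rate. *What is the leading constant when $s$ is unknown?*

## A FINITE SAMPLE PERFORMANCE OF SORT AND SNAP

**Lemma A.1.** *For every profile, (6) holds and $r_j^*\le\hat r_j\le2r_j^*$. Among sets $S$ of size $j$, the set $\hat T_j$ minimizes $\mathbb E[\,|S\triangle T_j|\mid X]$.*

*Proof.* Given an estimator, relabel the symbols uniformly at random, apply the estimator, and undo the relabeling. The result has constant risk, equal to the Bayes risk of the original under the uniform prior. So the minimax risk equals the smallest Bayes risk. This also holds within the class of estimators with values in $\mathcal P(p)$.

Put $w_{ij}=\mathbb P(i\in T_j\mid X)$, so that $r_j^*=\mathbb E\sum_i\min(w_{ij},1-w_{ij})$. For real $y$,

$$|y-p_\sigma(i)|\ge\sum_{j<k}\int_{p_{j+1}}^{p_j}\big|\mathbb I(y>t)-\mathbb I(i\in T_j)\big|\,dt, \tag{7}$$

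with equality if $p_k\le y\le p_1$. The posterior mean of the right side is at least $\sum_jg_j\min(w_{ij},1-w_{ij})$. Since $w_{ij}$ is nondecreasing in $j$, this value is attained at $y=p_a$, where $a$ is the first index with $w_{ia}>1/2$. Summing over $i$ proves the first identity in (6). The equality case of (7) also gives

$$\|p_\tau-p_\sigma\|_1=\sum_{j<k}g_j\,|T_j(\tau)\triangle T_j(\sigma)| \tag{8}$$

for all permutations $\tau$, which proves the second.

Suppose $X_i\ge X_{i'}$. Exchanging the ranks of $i$ and $i'$ maps $\{\sigma:i'\in T_j,\ i\notin T_j\}$ bijectively onto $\{\sigma:i\in T_j,\ i'\notin T_j\}$. It multiplies the likelihood by $(p_a/p_b)^{X_i-X_{i'}}\ge1$, where $a\le j<b$ are the two ranks. Hence $w_{ij}\ge w_{i'j}$. A set $S$ of size $j$ has posterior loss $2j-2\sum_{i\in S}w_{ij}$, so $\hat T_j$ is optimal among such sets.

Let $\sigma'$ be an independent draw from the posterior. The set $T_j(\sigma')$ has size $j$. Using the elementary inequality familiar from Cover and Hart (1967), we get

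$$\hat r_j\le\mathbb E|T_j(\sigma')\triangle T_j|=\mathbb E\sum_i2w_{ij}(1-w_{ij})\le2\,\mathbb E\sum_i\min(w_{ij},1-w_{ij})=2r_j^* .$$

The bound $r_j^*\le\hat r_j$ holds because randomization cannot lower a Bayes risk. ∎

*Proof of Theorem 4.1.* By (8) and Lemma A.1, $\hat\sigma$ minimizes every term of the posterior loss among permutations. So SS is Bayes, and hence minimax, among estimators with values in $\mathcal P(p)$. The inequalities follow from (6). ∎

Two conventions apply from here on. When a quantity does not depend on the labels, we take $\sigma$ to be the identity, so that $X_a$ is the count at rank $a$. Also, a limit proved along every sequence $j=j(n)$ in a range holds uniformly over that range.

## B EXACT RISK WHEN $\beta<1/B(s)$

For $a<b$ let $q_{ab}=\mathbb P(X_b>X_a)+\frac12\mathbb P(X_b=X_a)$, the probability that SS puts $b$ ahead of $a$. Write $q_j=q_{j,j+1}$. The first part of the next lemma is the multinomial form of Dyer and Owen (2012, Lemma 1). The second uses the tilting method of Bahadur and Ranga Rao (1960).

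**Lemma B.1.** *Always $q_{ab}\le\big(1-(\sqrt{p_a}-\sqrt{p_b})^2\big)^n$. If $j\to\infty$ and $nh_j\to\infty$, then*

$$q_j\sim\frac{(1-h_j)^n}{2\sqrt{\pi nh_j}} .$$

*Proof.* The difference $S=X_b-X_a$ is a sum of $n$ independent steps in $\{-1,0,1\}$. At $t=\frac12\log(p_a/p_b)$, the moment generating function of a step equals $z=1-(\sqrt{p_a}-\sqrt{p_b})^2$. Under the law $\tilde{\mathbb P}$ tilted by $e^{tS}$, a step takes each of the values $\pm1$ with probability $\rho=\sqrt{p_ap_b}/z$. By symmetry of this law,

$$q_{ab}=z^n\Big[\tfrac12\tilde{\mathbb P}(S=0)+\sum_{x\ge1}e^{-tx}\tilde{\mathbb P}(S=x)\Big]=\tfrac12z^n\,\tilde{\mathbb E}e^{-t|S|}.$$

This proves the inequality.

Now take $(a,b)=(j,j+1)$ and put $v=2n\rho$. Then $t\to0$, $\rho\to0$ and $t^2v\sim2nh_j\to\infty$. In particular $v\to\infty$. Fourier inversion gives

$$\tilde{\mathbb P}(S=x)=\frac1{2\pi}\int_{-\pi}^{\pi}\cos(xu)\,\big(1-2\rho(1-\cos u)\big)^n\,du .$$

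Once $\rho\le1/4$, the $n$th power lies between $0$ and $\exp(-2vu^2/\pi^2)$. At $u=y/\sqrt v$ it converges to $e^{-y^2/2}$. Dominated convergence therefore yields

$$\sup_{x\in\mathbb Z}\Big|\sqrt{2\pi v}\,\tilde{\mathbb P}(S=x)-e^{-x^2/(2v)}\Big|\to0 .$$

Since $t\to0$ and $t^2v\to\infty$, both $\sum_xe^{-t|x|}$ and $\sum_xe^{-t|x|-x^2/(2v)}$ are asymptotic to $2/t$. Hence $\tilde{\mathbb E}e^{-t|S|}\sim2/(t\sqrt{2\pi v})\sim(\pi nh_j)^{-1/2}$. ∎

*Proof of Theorem 4.2.* By (1) and (2), $nh\sim\delta_k^2/4$, which grows at least as fast as a positive power of $n$. The right side of (3) is at least $(1-h)^n$ times a fixed negative power of $n$. Terms of size $n^{O(1)}e^{-\sqrt{nh}}(1-h)^n$ are therefore negligible.

Extend $h_j$ to real $x\ge1$ by

$$h_x=\frac{s^2}{4H}\Big(\int_0^1(x+u)^{-1-s/2}du\Big)^2 .$$

Differentiating under the integral shows that

$$\frac{s+2}{x+1}\le-\frac{d}{dx}\log h_x\le\frac{s+2}{x}. \tag{9}$$

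In particular $h=h_{k-1}$ is the smallest of $h_1,\dots,h_{k-1}$.

*Reduction to adjacent pairs.* Reveal the symbols at all ranks other than $j$ and $j+1$. The Bayes error for each of the two remaining symbols is $q_j$, so $r_j^*\ge2q_j$.

In the other direction, each of the $D_j/2$ symbols in $\hat T_j\setminus T_j$ is placed ahead of each of the $D_j/2$ symbols in $T_j\setminus\hat T_j$. Since $D_j/2\le(D_j/2)^2$, we get $\hat r_j\le2\sum_{a\le j<b}q_{ab}$. By (6),

$$2\sum_{j<k}g_jq_j\le R^*\le R^{\rm SS}\le2\sum_{a<b}(p_a-p_b)q_{ab}.$$

If $b\ge a+2$, then $q_{ab}\le(1-4h)^n\le e^{-3nh}(1-h)^n$. These pairs are negligible, so it remains to evaluate $2\sum_jg_jq_j$.

*The geometric sum.* Put $j=k-1-\ell$, $\gamma=(s+2)nh/k$ and $\ell_0=k/\sqrt{nh}$. By (9), $n(h_j-h)\ge\gamma\ell$ for all $\ell$, so

$$q_j\le(1-h_j)^n\le(1-h)^ne^{-\gamma\ell}.$$

The terms with $\ell>\ell_0$ are negligible because $\gamma\ell_0=(s+2)\sqrt{nh}$.

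Since $\ell_0=o(k)$, (9) also gives $n(h_j-h)=(1+o(1))\gamma\ell$ uniformly over $\ell\le\ell_0$. On this range, Lemma B.1 and the identity $g_j=\sqrt{h_j}(\sqrt{p_j}+\sqrt{p_{j+1}})$ give, uniformly,

$$2g_jq_j=(1+o(1))\,2\sqrt{\frac{p_k}{\pi n}}\,(1-h)^n\,e^{-(1+o(1))\gamma\ell}.$$

For any $\theta>0$, concavity shows that $(1-e^{-\theta\gamma})/(1-e^{-\gamma})$ lies between $1$ and $\theta$. Together with $\gamma\ell_0\to\infty$, this gives

$$\sum_{0\le\ell\le\ell_0}e^{-(1+o(1))\gamma\ell}\sim\frac1{1-e^{-\gamma}},$$

whatever the size of $\gamma$. This proves (3). Taking logarithms gives $-\log R^*\sim nh$, and (2) completes the proof. ∎

## C THE RISK AT A SINGLE RANK

The positive constants $c,C,C_0$ depend only on $s$, and $c,C$ may change from line to line. All three can be chosen uniformly for $s$ in a compact subset of $(0,\infty)$.

### C.1 Upper bounds from thresholding

For $j<k$ let $t_j=(N/(j+\frac12))^s$. Call rank $a$ *wrong at $j$* if $a\le j$ and $X_a<t_j$, or if $a>j$ and $X_a\ge t_j$. Let $U_j$ and $V_j$ count the wrong ranks of these two kinds. Let $e_j(a)$ be the probability that $a$ is wrong at $j$, and put $\mu_j=\sum_ae_j(a)$.

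**Lemma C.1.** *For all $j<k$,*

$$\hat r_j\le\mu_j+|\mathbb EU_j-\mathbb EV_j|+\sqrt{\mu_j},\qquad \hat r_j\le2\mu_j,\qquad \mathbb ED_j^2\le4(\mu_j+\mu_j^2). \tag{10}$$

*If $\lambda_j\ge C_0$, then for all integers $K\ge0$,*

$$\sum_{a\notin(j-K,\,j+K]}e_j(a)\le\frac C{\delta_j}\Big(e^{-c\delta_j^2(K+1)^2}+e^{-c\lambda_j}\Big),\qquad \mu_j\le\frac C{\delta_j}e^{-c\delta_j^2}. \tag{11}$$

*Finally, for all $j<k$,*

$$g_jr_j^*\le g_j\hat r_j\le C\varepsilon_j,\qquad\text{where }\ \varepsilon_j=\min\Big\{p_j,\ \sqrt{p_j/n}\;e^{-c\delta_j^2}\Big\}. \tag{12}$$

*Proof.* The set $S=\{a:X_a\ge t_j\}$ is an initial segment of the sorted order and has size $j-U_j+V_j$. Hence

$$D_j\le|T_j\triangle S|+|S\triangle\hat T_j|=U_j+V_j+|U_j-V_j|=2\max(U_j,V_j).$$

Given $X_a=x$, any other count is binomial with $n-x$ trials, and so is stochastically decreasing in $x$. The indicators $\mathbb I(X_a\ge t_j)$ thus have nonpositive covariances. It follows that

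$$\mathrm{Var}(U_j-V_j)=\mathrm{Var}|S|\le\mu_j,\qquad \mathrm{Var}\,U_j\le\mathbb EU_j,\qquad \mathrm{Var}\,V_j\le\mathbb EV_j .$$

This proves (10).

For a binomial variable with mean $\lambda$, Chernoff's bound on the tail beyond $t$, on either side of $\lambda$, is $\exp(t-\lambda+t\log(\lambda/t))$. With $z=j+\frac12$ this reads

$$e_j(a)\le e^{-t_j\psi(a/z)},\qquad\psi(y)=y^{-s}-1+s\log y .$$

From $\psi(1)=0$ and $\psi'(y)=s(1-y^{-s})/y$ we get $\psi(y)\ge c(y-1)^2$ on $(0,2]$ and $\psi(y)\ge c\log y$ on $[2,\infty)$. Also $t_j\ge(2/3)^s\lambda_j$.

So $e_j(a)\le\exp(-c\delta_j^2(a-z)^2)$ for $a\le2z$. Those of these ranks that lie outside $(j-K,j+K]$ contribute at most

$$2\sum_{\ell>K}e^{-c\delta_j^2\ell^2/4}\le2e^{-c\delta_j^2(K+1)^2/8}\sum_{\ell\ge1}e^{-c\delta_j^2\ell^2/8}\le\frac C{\delta_j}e^{-c\delta_j^2(K+1)^2/8}.$$

If $C_0$ is large enough, the ranks $a>2z$ contribute at most $z\int_2^\infty y^{-c\lambda_j}dy\le2z\,2^{-c\lambda_j}$. Since $z\le2s\sqrt{\lambda_j}/\delta_j$, the first bound in (11) follows after decreasing $c$. The second follows from $K=0$ and $\lambda_j\ge\delta_j^2/s^2$.

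For (12), the bound $\hat r_j\le2j$ and (1) give $g_j\hat r_j\le2sp_j$. If $\lambda_j\ge C_0$, the other bound follows from (1), (10) and (11). If $\lambda_j<C_0$, then $p_j\le\sqrt{C_0}\sqrt{p_j/n}$ and $\delta_j^2\le s^2C_0$, so it follows from the first. ∎

### C.2 Reduction to one count

Let $f_a$ be the $\mathrm{Binomial}(n,p_a)$ mass function. For $W\subseteq[k]$ define

$$\Sigma_j(W)=\sum_x\min\Big\{\sum_{a\in W,\,a\le j}f_a(x),\ \sum_{a\in W,\,a>j}f_a(x)\Big\}.$$

The lower bound below adapts the neighbor comparison of Greenshtein and Ritov (2009).

**Lemma C.2.** *For every interval $W\subseteq\{2,\dots,k\}$,*

$$\Sigma_j(W)-|W|^{3/2}\delta_{\min W}\le r_j^*\le\Sigma_j([k]).$$

*Proof.* The best rule that decides whether $i\in T_j$ from $X_i$ alone has error probability $\Sigma_j([k])/k$. Summing over $i$ gives the upper bound.

For the lower bound, fix $i$ and reveal the relative order of the other symbols. The rank $\sigma(i)$ remains uniform. Given $\sigma(i)=a$ and $X_i=x$, the other counts, listed in the revealed order, have law

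$$Q_{a,x}=\mathrm{Multinomial}\big(n-x,\ p_{-a}/(1-p_a)\big),$$

where $p_{-a}$ is $p$ with entry $a$ deleted.

For $a<b$ in $W$, take the entrywise square roots $v=\sqrt{p_{-a}}$ and $v'=\sqrt{p_{-b}}$. Then $\|v-v'\|_2^2=\sum_{\ell=a}^{b-1}h_\ell$. Both vectors have squared norm at least $1/2$, because $a,b\ge2$. Therefore

$$\Big\|\frac v{\|v\|_2}-\frac{v'}{\|v'\|_2}\Big\|_2^2\le\frac{\|v-v'\|_2^2}{\|v\|_2\|v'\|_2}\le2\sum_{\ell=a}^{b-1}h_\ell .$$

The squared Hellinger distance $\|\sqrt P-\sqrt Q\|_2^2$ is subadditive over independent samples, and it bounds the square of the total variation distance. By (1),

$$\mathrm{TV}(Q_{a,x},Q_{b,x})\le\eta:=|W|^{1/2}\delta_{\min W}.$$

Count only the errors made when $\sigma(i)\in W$, and replace each $Q_{a,x}$ by $Q_{\min W,x}$. The replacement changes the error probability at each rank by at most $\eta$. Afterwards the other counts act only as a randomization given $X_i$. Every rule therefore errs on symbol $i$ with probability at least $(\Sigma_j(W)-|W|\eta)/k$. Sum over $i$. ∎

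**Lemma C.3** (Gaussian Ranks). *If $\lambda_j\to\infty$, $\delta_j\to0$ and $(k-j)\delta_j\to\infty$, then $\delta_jr_j^*$ and $\delta_j\hat r_j$ both tend to $\sqrt{2/\pi}$.*

*Proof.* Fix $M>0$, and put $K=\lfloor M/\delta_j\rfloor$ and $W=(j-K,j+K]$. Since $j\delta_j=s\sqrt{\lambda_j}\to\infty$, we have $K=o(j)$, and eventually $W\subseteq\{2,\dots,k\}$. If $(a-j)\delta_j\to u$, then $p_a\to0$ and the central limit theorem gives

$$(X_a-t_j)/\sqrt{\lambda_j}\Rightarrow\mathcal N(-u,1). \tag{13}$$

Apply bounded convergence inside $W$ and (11) outside $W$, and then let $M\to\infty$. This shows that $\delta_j\mathbb EU_j$ and $\delta_j\mathbb EV_j$ both tend to $\int_0^\infty\Phi(-u)\,du=(2\pi)^{-1/2}$. By (10), $\limsup\delta_j\hat r_j\le\sqrt{2/\pi}$.

For the lower bound, pair the ranks symmetrically about $j+\frac12$:

$$\Sigma_j(W)\ge\sum_{\ell=1}^K\sum_x\min\{f_{j+1-\ell}(x),f_{j+\ell}(x)\}=\sum_{\ell=1}^K\big(1-\mathrm{TV}(f_{j+1-\ell},f_{j+\ell})\big).$$

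Two such binomial laws have a monotone likelihood ratio, so their total variation distance equals their Kolmogorov distance. The convergence in (13) is uniform for distribution functions. Hence the summand tends to $2\Phi(-u)$ when $\ell\delta_j\to u$. The error term in Lemma C.2 is $O(\delta_j^{-1/2})$, so $\liminf\delta_jr_j^*\ge2\int_0^M\Phi(-u)\,du$. Let $M\to\infty$. ∎

**Lemma C.4** (Poisson Ranks). *Suppose $j\to\infty$, $\lambda_j\to\lambda\in[0,\infty)$ and $k/j\to\chi\in(1,\infty]$. Then*

$$\frac{r_j^*}j\to\sum_{x\ge0}\min\Big\{\int_0^1P_x(\lambda y^{-s})\,dy,\ \int_1^\chi P_x(\lambda y^{-s})\,dy\Big\}.$$

*If $\lambda=0$, this limit is $\min(1,\chi-1)$, and $\hat r_j/j\to2(1-1/\chi)$.*

*Proof.* For $0<y<\chi$, the Poisson limit theorem gives $f_{\lceil jy\rceil}(x)\to P_x(\lambda y^{-s})$. Apply Lemma C.2 with $W=(\epsilon j,\min(k,j/\epsilon)]$. Here $\delta_{\min W}=O(1/j)$, so the error term is $O(\sqrt j)$. The lower bound follows from bounded convergence in $y$, Fatou's lemma in $x$, and monotone convergence as $\epsilon\downarrow0$.

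For the upper bound, first let $\lambda>0$, and call the two integrals $I(x)$ and $I'(x)$. The mass functions $j^{-1}\sum_{a\le j}f_a$ converge pointwise to the mass function $I$, and hence also in $\ell_1$. Moreover,

$$\limsup\ j^{-1}\sum_{a>j}f_a(x)\le I'(x).$$

For finite $\chi$ this is bounded convergence. For $\chi=\infty$ and $sx>1$ it is dominated convergence, using $f_a(x)\le\lambda_a^x$. For $\chi=\infty$ and $sx\le1$ we have $I'(x)=\infty$. The reverse Fatou lemma, with dominating function $I$, now gives $\limsup\Sigma_j([k])/j\le\sum_x\min\{I(x),I'(x)\}$. Lemma C.2 finishes this case.

Let $\lambda=0$. The constant rules $S=\emptyset$ and $S=[k]$ give $r_j^*\le\min(j,k-j)$, which is the required upper bound. By Lemma A.1, $\hat T_j$ does at least as well as a uniformly random set of size $j$, so $\hat r_j\le2j(1-j/k)$.

Conversely, the expected number of observed symbols in $T_j$ is $\sum_{a\le j}(1-f_a(0))=o(j)$. If $\ell$ distinct symbols are observed in all, each unobserved symbol enters $\hat T_j$ with conditional probability $(j-\ell)_+/(k-\ell)\le j/k$. Thus $\mathbb E|T_j\cap\hat T_j|\le o(j)+j^2/k$. Since $D_j=2j-2|T_j\cap\hat T_j|$, the claim follows. ∎

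### C.3 Ranks at the critical spacing

**Lemma C.5.** *The sequence $G_L(\delta)$ is nondecreasing in $L$, and*

$$\bar G(\sqrt2\,\delta)\le G(\delta)\le\bar G(\delta),\qquad\text{where }\ \bar G(\delta)=2\sum_{\ell\ge1}\Phi\big(-(\ell-\tfrac12)\delta\big).$$

*Proof.* Revealing the items of ranks $1$ and $2L+2$ reduces the problem of size $2L+2$ to a translate of the problem of size $2L$. This proves monotonicity. Thresholding at $-\delta(L+\frac12)$ gives the upper bound.

For the lower bound, reveal for each $\ell\le L$ the unordered pair of items with ranks $L+1-\ell$ and $L+\ell$. The pairs form independent testing problems. Each item of pair $\ell$ is misclassified by the Bayes rule with probability $\Phi(-(2\ell-1)\delta/\sqrt2)$. ∎

**Lemma C.6** (Critical Ranks). *If $j\to\infty$, $k-j\to\infty$ and $\delta_j\to\delta\in(0,\infty)$, then $r_j^*\to G(\delta)$.*

*Proof.* Note that $\lambda_j=(j\delta_j/s)^2\to\infty$. Let $O_L(\sigma)$ list the symbols at all ranks outside $(j-L,j+L]$. Let $r_{j,L}$ be the Bayes risk for estimating $T_j$ from $(X,O_L(\sigma))$. Clearly $r_{j,L}\le r_j^*$.

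*Step 1: $r_{j,L}\to G_L(\delta)$ for fixed $L$.* Number the $2L$ unrevealed symbols in the order of their labels. Their ranks are $j-L+\tau(i)$, with $\tau$ a uniform permutation of $[2L]$. Put

$$Y_i=\frac{X_i-\lambda_{j-L}}{\sqrt{\lambda_j}},\qquad\theta_\ell=\sqrt{\lambda_j}\,\log\frac{p_{j-L+\ell}}{p_{j-L}} .$$

The posterior weight of $\tau$ is proportional to $\exp(\sum_iY_i\theta_{\tau(i)})$, and $\theta_\ell\to-\delta\ell$. Given $\tau$, the multivariate central limit theorem gives $Y\Rightarrow(-\delta\tau(i)+Z_i)_i$, since the off-diagonal covariances are $O(p_j)\to0$.

The posterior Bayes loss is a bounded continuous function of $(Y,\theta)$. At $\theta_\ell=-\delta\ell$ it is the posterior Bayes loss of the Gaussian problem. This proves Step 1, and with it $\liminf r_j^*\ge G(\delta)$.

*Step 2: exchanging two posterior draws.* We use duplication at common cuts, an idea from Biskup and Richthammer (2015). Let $\sigma'$ be a conditionally independent copy of $\sigma$ given $(X,\hat\sigma)$. Call $\ell$ a *meeting point* if $T_\ell(\sigma)=T_\ell(\sigma')$. Let $E_L$ be the event that both $[j-L,j-1]$ and $[j+1,j+L]$ contain a meeting point.

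On $E_L$, take the meeting points $\ell<j<\ell'$ nearest to $j$. The two permutations give the ranks in $(\ell,\ell']$ to the same set of symbols. Exchange their restrictions to that set. This operation preserves the set of meeting points, so it is an involution of $E_L$. It preserves the product of the two likelihoods, and hence the conditional law of $(\sigma,\sigma')$ on $E_L$. It leaves $O_L(\sigma')$ unchanged and exchanges $T_j(\sigma)$ with $T_j(\sigma')$.

Let $S$ be the Bayes estimate of $T_j(\sigma')$ from $(X,O_L(\sigma'))$. The involution shows that

$$\mathbb E\big[|S\triangle T_j(\sigma)|;E_L\big]=\mathbb E\big[|S\triangle T_j(\sigma')|;E_L\big].$$

Given $X$, the set $S$ is independent of $\sigma$, so it is a randomized estimator of $T_j(\sigma)$. On $E_L^c$ we use the triangle inequality through $T_j(\sigma')$ and $\hat T_j$. By symmetry of $\sigma$ and $\sigma'$,

$$r_j^*\le\mathbb E|S\triangle T_j(\sigma)|\le r_{j,L}+2\,\mathbb E[D_j;E_L^c]\le r_{j,L}+2\sqrt{\mathbb ED_j^2\;\mathbb P(E_L^c)}. \tag{14}$$

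By (10) and (11), $\mathbb ED_j^2$ is bounded. It remains to show that $\limsup_n\mathbb P(E_L^c)\to0$ as $L\to\infty$.

*Step 3: meeting points are likely.* Fix integers $K,M\ge1$. Call $\ell$ *tame* for $\sigma$ if

$$T_{\ell-2K}(\sigma)\subseteq\hat T_\ell\subseteq T_{\ell+2K}(\sigma).$$

If the first inclusion fails, some rank $b>\ell$ is sorted ahead of some rank $a\le\ell-2K$. Then $a$ or $b$ is wrong at $\ell-K$, and both lie outside $(\ell-2K,\ell]$. Likewise, if the second inclusion fails, some rank outside $(\ell,\ell+2K]$ is wrong at $\ell+K$. For fixed $\ell-j$, (11) therefore gives

$$\limsup_n\mathbb P(\ell\text{ is not tame for }\sigma)\le\eta_K:=2C\delta^{-1}e^{-c\delta^2K^2}.$$

Consider the grid $\ell_i=j+2Ki$ for $1\le i\le M$. Let $A$ be the event that no grid point is a meeting point. Let $A_i$ be the part of $A$ on which $\ell_i$ is tame for both $\sigma$ and $\sigma'$.

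Condition on $(X,\hat\sigma)$, and define a map $\Theta_i$ on $A_i$ as follows. In each of the two permutations, take the $4K$ symbols with ranks in $(\ell_i-2K,\ell_i+2K]$, and reassign these ranks to them in the order given by $\hat\sigma$. This map has three properties.

1. It does not decrease posterior probability, by the rearrangement inequality for $\sum_aX_a\log p_{\sigma(a)}$.
2. Each image has at most $((4K)!)^2$ preimages.
3. In each image, $\ell_i$ is the only meeting point on the grid. Indeed, tameness makes both new top sets of size $\ell_i$ equal to $\hat T_{\ell_i}$, and the top sets at the other grid points are unchanged.

By the third property the sets $\Theta_i(A_i)$ are disjoint. The first two then give $\sum_i\mathbb P(A_i)\le((4K)!)^2$. For each $i$ we also have $\mathbb P(A)\le\mathbb P(A_i)+2\,\mathbb P(\ell_i\text{ is not tame for }\sigma)$. Average over $i$, and repeat the argument on the grid $j-2Ki$. For $L\ge2KM$ we obtain

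$$\limsup_n\mathbb P(E_L^c)\le\frac{2((4K)!)^2}{M}+4\eta_K .$$

Choosing first $K$ and then $M$ large makes this arbitrarily small. Step 1 and (14) now give $\limsup r_j^*\le G(\delta)$. ∎

## D EXACT RISK WHEN $\beta\ge1/B(s)$

*Proof of Theorem 4.3.* We insert the limits of Appendix C into (6), using $g_j\sim sp_j/j$.

**Cases (a), (b), (d) and (f).** Choose $J\to\infty$ and $\varrho$ as in the table below, and put $\kappa=\lim k/J$. For $u>0$ and $j=\lceil uJ\rceil$, let $\phi_n(u)=Jg_jr_j^*/\varrho$ if $j<k$, and $\phi_n(u)=0$ otherwise. Then $R^*=\varrho\int_0^\infty\phi_n(u)\,du$. Write $\nu_x(a,b)=\int_a^bP_x(y^{-s})\,dy$.

| Case | $J$ | $\varrho$ | Limit of $\phi_n(u)$ for $0<u<\kappa$ | Bound from (12) |
|---|---|---|---|---|
| (a) | $m$ | $1/(Hm^s)$ | $su^{-s-1}G(u^{-1-s/2})$ | $C\min(1,u^{-s/2})$ |
| (b) | $k$ | $k\sqrt{p_k/n}$ | $\sqrt{2/\pi}\,u^{-s/2}$ | $Cu^{-s/2}$ |
| (d) | $N$ | $N/n$ | $su^{-s-1}\sum_x\min\{\nu_x(0,u),\nu_x(u,\kappa)\}$ | $C\min(u^{-s},u^{-s/2})$ |
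| (f) | $k$ | $1$ | $s(1-s)u^{-s-1}\min(u,1-u)$ | $Cu^{-s}$ |

In (a), $\delta_j\to u^{-1-s/2}$ and Lemma C.6 applies. The bound holds because $J\varepsilon_j/\varrho\le s(j/m)^{-s/2}\exp(-c(m/j)^{s+2})$.

In (b), $\lambda_k\to\infty$, $\delta_k\to0$ and $(k-j)\delta_j\asymp\sqrt{\lambda_k}$, so Lemma C.3 applies.

In (d), Lemma C.4 applies with $\lambda=u^{-s}$ and $\chi=\kappa/u$. In (f), it applies with $\lambda=0$ and $\chi=1/u$.

If $\kappa$ is finite, then $\phi_n(u)$ eventually vanishes for each $u>\kappa$, and $\phi_n$ is eventually supported in $(0,\kappa+1)$. Each bound is integrable on that interval. The value $\kappa=\infty$ occurs only in (a) with $s>2$ and in (d) with $1<s<2$, where the bounds are integrable on $(0,\infty)$. By dominated convergence, $R^*/\varrho$ tends to the integral of the limit, which is positive and finite.

This proves (a) and the formula for $R^*$ in (b). Lemma C.3 gives the same formula for $R^{\rm SS}$. For the EPE, $\mathbb E|\bar p_j-p_j|\le\sqrt{p_j/n}$ for all $j$. For $j=\lceil uk\rceil$, the ratio of the two sides tends to $\sqrt{2/\pi}$ by the central limit theorem and uniform integrability. The same dominated convergence argument completes (b).

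For (d), use the identity

$$|y^{-s}-t|=\int_0^\infty\big|\mathbb I(y<u)-\mathbb I(t>u^{-s})\big|\,su^{-s-1}\,du$$

and integrate against $P_x(y^{-s})\,dy$ on $(0,\kappa)$. At each $u<\kappa$, the inner integral is $\nu_x(0,u)$ if $t\le u^{-s}$ and $\nu_x(u,\kappa)$ otherwise. The first quantity increases with $u$ and the second is nonincreasing. Hence a single $t\ge\kappa^{-s}$ selects the smaller one for almost every $u$, with $t=0$ when the second is always infinite. For this $t$ the range $u>\kappa$ contributes nothing. Summing over $x$ gives the stated series.

For (f), direct integration gives

$$\int_0^1s(1-s)u^{-s-1}\min(u,1-u)\,du=2^s-1 .$$

For SS, Lemma C.4 replaces $\min(u,1-u)$ by $2u(1-u)$, and the integral becomes $2s/(2-s)$.

**Case (c).** Here $m\asymp n^{1/4}$, $N\asymp n^{1/2}$ and $H\to\pi^2/6$. Put $J=\min(k,N)$. Lemma C.3 applies uniformly on $m\log n\le j\le J/\log n$ and gives

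$$g_jr_j^*\sim g_j\hat r_j\sim\sqrt{\frac2{\pi nH}}\;\frac1j .$$

The sum over this range is asymptotic to $\sqrt{2/(\pi nH)}\,\log(J/m)$, which is the stated expression. The sum of $\varepsilon_j$ over $j\le m$ and over $j>N$ is $O(n^{-1/2})$. Over the two remaining ranges it is $O(n^{-1/2}\log\log n)$. By (12), these ranks are negligible.

**Case (e).** Here $N=n/H$, and $\omega=\log(k/N)\to\infty$. Lemma C.4 applies with $\lambda=0$ and $\chi=\infty$, uniformly on $N\omega\le j\le k/\omega$. It gives $g_jr_j^*\sim p_j$ and $g_j\hat r_j\sim2p_j$. The sum of $p_j$ over this range is asymptotic to $\omega/H$.

Also $\sum_{j\le N}\varepsilon_j\le\sum_{j\le N}\sqrt{p_j/n}\le2/H$, and the sum of $\varepsilon_j$ over the other two ranges is $O(\log\omega/H)$. Hence $R^*\sim\omega/H$ and $R^{\rm SS}\sim2\omega/H$. Since $\omega=\log(kH/n)$ and $H\sim\beta\log n$, this is the claim. ∎

These calculations hold for any fixed $c>0$ in the definition of $\varepsilon_j$, and in every case they also bound the sum of the $\varepsilon_j$. We record the consequence:

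$$\sum_{j\le k}\varepsilon_j=O(R^*)\qquad\text{when }\beta\ge1/B(s). \tag{15}$$

*Proof of (4) and (5).* Substituting $\delta=u^{-1-s/2}$ turns the integral in (a) into $\int_0^\infty\alpha\delta^{\alpha-1}G(\delta)\,d\delta$. With $\bar G$ in place of $G$, this equals $\mathbb E|Z_1|^\alpha\sum_{\ell\ge1}(\ell-\frac12)^{-\alpha}$, which is (4). Lemma C.5 gives the two bounds.

For (5), substitute $\lambda=y^{-s}$ and put $a=x-1/s$. Term $x$ of the series becomes

$$\frac1{s\,x!}\min_{t\ge0}\int_0^\infty|\lambda-t|\,\lambda^{a-1}e^{-\lambda}\,d\lambda .$$

For $x=0$ the integral is finite only at $t=0$, where it equals $\Gamma(1-1/s)$. For $x\ge1$ the minimizer is the median $M_x$, and the minimum is

$$\int_0^\infty\mathrm{sgn}(\lambda-M_x)\,(\lambda-a)\,\lambda^{a-1}e^{-\lambda}\,d\lambda=2M_x^ae^{-M_x}.\qquad∎$$

## E PERFORMANCE OF FITTED SORT AND SNAP

*Proof of Theorem 4.4, upper bound.* Let the true profile be $p=p^{(s')}$ with $|s'-s|\le n^{-1/2}$, and let $\sigma$ be the identity. Until the last paragraph, $\delta_j$, $\varepsilon_j$ and $R^{\rm SS}$ refer to $s'$. By the triangle inequality, the risk of FSS is at most $R^{\rm SS}+\mathbb E\|p^{(\hat s)}-p\|_1$.

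The ratio $p_j^{(\hat s)}/p_j$ is monotone in $j$, so the difference of the two profiles changes sign at most once. With the definition of $\hat s$, this gives

$$\|p^{(\hat s)}-p\|_1=2\max_j|F_j(\hat s)-F_j(s')|\le4\max_j|\hat F_j-F_j(s')| .$$

We have $\hat F_j=\bar p(\hat T_j)\ge\bar p([j])$ and $p(\hat T_j)\le F_j(s')$. Therefore

$$(\bar p-p)([j])\le\hat F_j-F_j(s')\le(\bar p-p)(\hat T_j).$$

Every $a\in\hat T_j\triangle[j]$ has $\hat\sigma(a)\ne a$. Hence

$$\max_j|\hat F_j-F_j(s')|\le\max_j|(\bar p-p)([j])|+\sum_a|\bar p_a-p_a|\,\mathbb I(\hat\sigma(a)\ne a). \tag{16}$$

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), the first term on the right exceeds $t$ with probability at most $2e^{-2nt^2}$. Its mean is therefore $O(n^{-1/2})$.

If $\hat\sigma(a)\ne a$, then $D_{a-1}>0$ or $D_a>0$, where $D_0=D_k=0$. When $\delta_a$ exceeds a large constant, $\lambda_a\ge C_0$, so (10) and (11) give $\mathbb P(\hat\sigma(a)\ne a)\le Ce^{-c\delta_a^2}$. For smaller $\delta_a$ the same bound holds after enlarging $C$. Term $a$ of the sum in (16) has mean at most $2p_a$. By Cauchy–Schwarz, its mean is also at most $C\sqrt{p_a/n}\,e^{-c\delta_a^2/2}$. Combining this with (6) and (12), and decreasing $c$, the risk of FSS is at most

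$$C\Big(n^{-1/2}+\sum_{j\le k}\varepsilon_j\Big).$$

Since $|s'-s|\log k\to0$, the values of $p_j$ and $\delta_j$ at $s'$ and at $s$ have ratios tending to one, uniformly in $j$ and $s'$. After adjusting $c$ and $C$, we may evaluate $\varepsilon_j$ at $s$. If $\beta\ge1/B(s)$, the sum is $O(R^*)$ by (15). If $\beta<1/B(s)$, it is at most $ke^{-c\delta_k^2}=o(n^{-1/2})$ by (2). ∎

*Proof of Theorem 4.4, lower bound.* The class $\mathcal N_n(s)$ contains $\mathcal P(p^{(s)})$, so its minimax risk is at least $R^*$. It remains to prove a lower bound of order $n^{-1/2}$.

Let $J$ be a random rank with law $p=p^{(s)}$. Put $v=\log k$ if $s=1$ and $v=1$ otherwise, and define $\xi(j)=(\log j-\mathbb E\log J)/v$. There are three cases.

- If $s>1$, then $\log J$ has bounded second moment and converges to a nondegenerate law.
- If $s=1$, then $\log J/\log k$ lies in $[0,1]$ and converges to the uniform law.
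- If $s<1$, then $\log(k/J)$ converges to an exponential law. Its second moment is bounded because $\mathbb P(J\le uk)\le Cu^{1-s}$.

In each case $\mathbb E\xi(J)^2=O(1)$ and $\liminf\mathbb E|\xi(J)|>0$.

Let $q=p^{(s_n)}$ with $s_n=s+1/(v\sqrt n)$, so that $q\in\mathcal N_n(s)$ for large $n$. Since $\max_j|\xi(j)|=O(\log n)$, we have, uniformly in $j$,

$$\frac{q_j}{p_j}=\frac{e^{-\xi(j)/\sqrt n}}{\mathbb Ee^{-\xi(J)/\sqrt n}}=1-\frac{\xi(j)}{\sqrt n}+O\Big(\frac{\log^2n}{n}\Big).$$

Hence $\|q-p\|_1\gtrsim n^{-1/2}$ and $n\,\mathrm{KL}(q,p)\le n\sum_j(q_j-p_j)^2/p_j=O(1)$. By Le Cam's two point bound, every estimator has risk at least $\frac14\|q-p\|_1e^{-n\mathrm{KL}(q,p)}$ at $p$ or at $q$. This is at least a constant multiple of $n^{-1/2}$. ∎
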